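\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remarks}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{Exact Direct Parameter Estimation for Randomly Missing Bivariate Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The DPER method estimates the means and the common covariance matrix of $G$ bivariate normal classes from incomplete data by solving a cubic equation. Its output was stated to be the maximum likelihood estimate (MLE), but in general it is not. We show that the true MLE can still be found directly. Its squared correlation is a root of an explicit polynomial of degree at most $4G+5$, and the other parameters follow in closed form. We determine the exact degree for every missing pattern and prove that it cannot be lowered. For balanced classes it is at most $11$, whatever the value of $G$. We also prove that the largest possible number of local maxima of the likelihood is exactly $2G+3$. The method extends to arbitrary covariates. In particular, two seemingly unrelated regressions with $q$ covariates each, in general position, have maximum likelihood degree $4q+1$, and the sharp bound on their number of local maxima is $2q+1$.
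\end{abstract}

\end{frontmatter}

\section{Introduction}

When a normal sample has missing entries, its likelihood is usually maximized by an iterative procedure such as the EM algorithm \cite{dlr}. Such a procedure may stop at a local maximum. A direct method, which reads the data once and returns the global maximum, avoids this risk.

Nguyen, Nguyen-Duy, Nguyen, Nguyen and Wade \cite{dper} proposed DPER for this purpose. Their main theorem \cite[Theorem 3.3]{dper} concerns $G$ bivariate normal classes with a common covariance matrix and missing entries in both features. It states that the MLEs of the means and variances are the means and pooled variances of the available entries. The covariance is then a root of a cubic \cite[Theorem 3.4]{dper}. However, the proof treats the conditional density of the second feature given the first as if it did not involve $\mu_1$ and $\sigma_{11}$, and the statement already fails for four observations (Section \ref{sec:examples}). The cubic is correct for maximizing over $\sigma_{12}$ with the other parameters held fixed.

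Here we solve the joint maximization problem in the same model. Our contributions are the following.
\begin{enumerate}[(i)]
\item We obtain the exact MLE, for any number of classes and any missing pattern, from the roots of one explicit univariate polynomial. The MLE is almost surely unique.
\item We prove that this polynomial is irreducible and that its degree equals the number of complex solutions of the likelihood equations. The degree is at most $4G+5$. The value $9$ for one class is due to Ho\c{s}ten and Sullivant \cite{hs}.
\item We prove that the likelihood has at most $2G+3$ local maxima and that this bound is attained for every $G$. For one class this gives five local maxima, whereas the examples in \cite{hs} have two.
\item We extend the results to arbitrary covariates, which may differ between the two features. For two-equation regressions, this answers questions of Drton \cite{drton} about the number of stationary points.
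\end{enumerate}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:method} states the theorems and the algorithm, first for one class, then for several classes, and then with covariates. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} discusses limitations. The proofs are in the appendices.

\section{Related works}\label{sec:related}

Earlier work falls into three groups. The first consists of direct estimators. For monotone patterns, the MLE has a closed form, found by Anderson \cite{anderson} and extended to several classes in \cite{epem}. Dahiya and Korwar \cite{dk} treat a bivariate monotone sample with equal variances. DPER \cite{dper} addresses non-monotone patterns, and later methods for imputation \cite{dimv} and mixed data \cite{dperc} are built on it.

The second group studies the likelihood equations algebraically. The number of their complex solutions for generic data is called the \emph{maximum likelihood (ML) degree}. The closest work to ours is \cite{hs}, where a computer algebra calculation shows that the ML degree of the one-class bivariate problem is nine. The simulations there include nine real solutions for randomly generated summary statistics, and data sets with two local maxima in the parameter space. Murray \cite{murray} had earlier given a bimodal example. To our knowledge, neither the ML degree for several classes nor the maximal number of local maxima for one class was known.

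The third group concerns seemingly unrelated regressions with complete data. For two equations with one covariate each, Drton and Richardson \cite{dr} reduced the problem to a quintic, so that there are up to three local maxima. Drton \cite{drton} examined several larger models by computer. He asked for data with many stationary points, and left open whether there can be infinitely many with positive probability.

Some of our tools are borrowed. Profiling down to one variable and counting cancellations is the strategy of Gross, Drton and Petrovi\'c \cite{gdp} for variance components, where the degree also depends on repetitions among the group sizes. Our coordinates are those of classical canonical correlation analysis. Proving almost sure uniqueness by differentiating with respect to the data is a known device; see \cite{cox}.

Throughout, $\top$ denotes transposition, a prime denotes $d/dt$, and $S\succ0$ means that $S$ is positive definite. We write $\rho=\sigma_{12}/\sqrt{\sigma_{11}\sigma_{22}}$ and $t=\rho^2$. As in \cite{dper}, $L$ is the likelihood of the available entries, with the missing pattern regarded as fixed. ``Generic'' means outside a proper algebraic subset. The ML degree counts complex solutions at which the covariance matrix of the available entries is nonsingular.

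\section{Methodology}\label{sec:method}

\subsection{Single-class estimation}

Suppose that there are $m$ complete pairs and $r_i$ unpaired values of feature $i$. Put
\[
n_i=m+r_i,\qquad N=m+r_1+r_2,\qquad \alpha_i=r_i/n_i,\qquad \lambda=\alpha_1\alpha_2 .
\]
Let $(\bar x_1,\bar x_2)$ be the mean of the complete pairs, and let $S=(s_{ij})$ be their matrix of sums of squares and products about this mean. Let $\delta_i$ be $\bar x_i$ minus the mean of the unpaired values of feature $i$. Let $a_*$ and $c_*$ be the sums of squares of the unpaired values of features 1 and 2 about their own means. Statistics that involve an empty group are set to zero. Define
\begin{equation}\label{eq:ABC1}
\begin{aligned}
A(t)&=a_*+\frac{s_{11}}{1-t}+\frac{m\alpha_1\delta_1^2}{1-\lambda t},\qquad
B(t)=\frac{s_{12}}{1-t}+\frac{m\lambda\delta_1\delta_2}{1-\lambda t},\\
C(t)&=c_*+\frac{s_{22}}{1-t}+\frac{m\alpha_2\delta_2^2}{1-\lambda t}.
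\end{aligned}
\end{equation}
The equation for $t$ will be $\Phi(t)=0$, where
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi&=tW^2-UV,\\
W&=n_1A'C+n_2AC'-\frac{mAC}{1-t},\\
U&=n_1C(B+2tB')+(n_2-n_1)tBC'-\frac{mtBC}{1-t},\\
V&=n_2A(B+2tB')+(n_1-n_2)tBA'-\frac{mtAB}{1-t}.
\end{aligned}
\end{equation}
For $\rho\in(-1,1)$, evaluate $A,B,C$ at $t=\rho^2$ and let $z$ be the positive root of
\begin{equation}\label{eq:z}
(AC-tB^2)z^2-(n_1+n_2)\rho Bz-n_1n_2=0 .
\end{equation}
Define $\Sigma(\rho)$ and $f(\rho)$ by
\begin{gather}
\sigma_{11}=\frac{A}{n_1+\rho Bz},\qquad
\sigma_{22}=\frac{C}{n_2+\rho Bz},\qquad
\sigma_{12}=\frac{\rho}{z},\label{eq:Sigma}\\
f(\rho)=m\log(1-t)+n_1\log\sigma_{11}+n_2\log\sigma_{22},\label{eq:f}
\end{gather}
and define $\mu(\rho)$ by
\begin{equation}\label{eq:mu}
\mu_i=\bar x_i-\frac{(\alpha_i-\lambda t)\delta_i+(\alpha_l-\lambda)(\sigma_{12}/\sigma_{ll})\delta_l}{1-\lambda t},
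\qquad \{i,l\}=\{1,2\}.
\end{equation}

\begin{theorem}\label{thm:single}
Assume that $S\succ0$. Then $P=(1-t)^6(1-\lambda t)^4\Phi$ is a nonzero polynomial of degree at most $9$. The likelihood attains its maximum. Its maximizers are exactly the points $(\mu(\rho),\Sigma(\rho))$ for which $\rho$ minimizes $f$ over the finite set
\begin{equation}\label{eq:R}
\mathcal R=\{\rho\in(-1,1):P(\rho^2)=0\}.
\end{equation}
The likelihood has at most five local maxima, and five can occur.
\end{theorem}

This is the case $G=1$ of Theorems \ref{thm:multi} and \ref{thm:sharp} below.

\subsection{Multiple-class estimation with unequal covariance matrices}

If each class has its own covariance matrix, then $L$ is a product of one-class likelihoods with no parameter in common. Theorem \ref{thm:single} maximizes each factor.

\subsection{Multiple-class estimation with equal covariance matrices}

Now let class $g$ have distribution $N_2(\mu^{(g)},\Sigma)$, for $1\le g\le G$. Suppose that it has $m_g\ge1$ complete pairs and $r_i^{(g)}$ unpaired values of feature $i$. (Classes with no complete pair are covered by Section \ref{sec:cov}.) Compute $\lambda^{(g)}$ and the functions (\ref{eq:ABC1}) within each class. Let $A,B,C,S,m,r_i,n_i,N$ now be the \emph{sums over the classes} of the one-class quantities, and use these sums in (\ref{eq:Phi})--(\ref{eq:f}). Define $\mu^{(g)}(\rho)$ by (\ref{eq:mu}), using the statistics of class $g$ and the common matrix $\Sigma(\rho)$.

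Let $\lambda_1,\dots,\lambda_J$ be the distinct positive values among the $\lambda^{(g)}$, and let $k_j$ be the number of classes with value $\lambda_j$. Put
\begin{equation}\label{eq:P}
P(t)=(1-t)^6\,\Phi(t)\prod_{j=1}^J(1-\lambda_jt)^{e_j},\qquad
e_j=\begin{cases}4,&k_j=1,\\6,&k_j\ge2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:multi}
If $S\succ0$, then $P$ is a nonzero polynomial with
\[
\deg P\le 5+\sum_{j=1}^Je_j\le 4G+5 .
\]
The likelihood attains its maximum. Its maximizers are exactly the points $(\mu^{(1)}(\rho),\dots,\mu^{(G)}(\rho),\Sigma(\rho))$ for which $\rho$ minimizes $f$ over the set (\ref{eq:R}).

If $m\ge G+2$, then almost surely $S\succ0$ and the MLE is unique. If $m\le G+1$, then $L$ is almost surely unbounded.
\end{theorem}

The next theorem shows that no simpler equation exists and gives the exact worst case for the number of local maxima. Let $\mathbb F$ be the field of complex rational functions of $S$, the class means of the complete pairs, and the unpaired values.

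\begin{theorem}\label{thm:sharp}
Assume that $m\ge G+2$.
\begin{enumerate}[(a)]
\item $P$ is irreducible over $\mathbb F$, and its degree is the ML degree. If, for each $i$, some class has $r_i^{(g)}\ge2$, then this degree is $5+\sum_je_j$.
\item Whenever $S\succ0$, the likelihood has at most $2G+3$ local maxima.
\item For any $m_1,\dots,m_G$, there are counts $r_i^{(g)}$ and a nonempty open set of data on which $L$ has exactly $2G+3$ local maxima. On this set, all $4G+5$ complex solutions of the likelihood equations are real and have $\Sigma\succ0$.
\end{enumerate}
\end{theorem}

The proofs are in \ref{app:classes}. Theorem \ref{thm:multi} gives the following procedure, in which only the first step reads the data.

\begin{Algorithm}{(Exact MLE for multiple-class randomly missing data)}

Input: a data set with two features, $G$ classes and $S\succ0$.

Output: $\hat\mu^{(1)},\dots,\hat\mu^{(G)}$ and $\hat\Sigma$.
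\begin{enumerate}
\item Compute the counts, means and sums of squares that enter (\ref{eq:ABC1}).
\item Form the polynomial (\ref{eq:P}) and find its roots $t\in[0,1)$.
\item Among the numbers $\pm\sqrt t$, choose $\hat\rho$ with the smallest value of (\ref{eq:f}).
\item Return (\ref{eq:Sigma}) and (\ref{eq:mu}) at $\hat\rho$.
\end{enumerate}
\end{Algorithm}

\begin{Remarks}
Two consequences are worth recording.
\begin{itemize}
\item If the classes are balanced, in the sense that all $\lambda^{(g)}$ are equal, then $\deg P\le11$ for every $G$.
\item By irreducibility, a nonzero polynomial over $\mathbb F$ of smaller degree has a nonzero resultant with $P$. Thus it almost surely shares no root with $P$. The squared correlation returned by DPER satisfies a cubic over $\mathbb F$, while $\deg P\ge5$ whenever $J\ge1$, by (\ref{eq:d}) below. Hence, once some class has unpaired values of both features, the DPER estimate is almost surely not a stationary point of $L$.
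\end{itemize}
\end{Remarks}

\subsection{Estimation with arbitrary covariates}\label{sec:cov}

The preceding theorems rest on a more general one. Consider $N$ independent bivariate normal observations with covariance matrix $\Sigma$, and keep the notation $m\ge1$, $r_i$, $n_i$. Let $x_i\in\mathbb R^{n_i}$ list the available values of feature $i$. Its mean $\theta_i$ ranges over a given linear subspace $M_i\subseteq\mathbb R^{n_i}$. The stacked vector $x=(x_1,x_2)$ has mean $\theta\in M=M_1\times M_2$ and covariance matrix
\[
\Omega=\begin{pmatrix}\sigma_{11}I&\sigma_{12}E\\ \sigma_{12}E^\top&\sigma_{22}I\end{pmatrix},
\]
where the $0$--$1$ matrix $E$ matches the two entries of each complete pair.

By the singular value decomposition, there are matrices $Q_i$, whose columns are orthonormal bases of $M_i^\perp$, such that $K=Q_1^\top EQ_2$ is rectangular diagonal with entries in $[0,1]$. Let $\lambda_1,\dots,\lambda_J$ be the distinct squared singular values in $(0,1)$, and let $\lambda_0=1$. Write $k_j$ for the multiplicity of $\lambda_j$, where $k_0$ may be zero, and put $\nu_i=\dim M_i^\perp-\operatorname{rank}K$. Split $y_i=Q_i^\top x_i$ accordingly into blocks $y_{ij}\in\mathbb R^{k_j}$ and $y_{i*}\in\mathbb R^{\nu_i}$. Put
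\[
a_j=y_{1j}^\top y_{1j},\quad b_j=\sqrt{\lambda_j}\,y_{1j}^\top y_{2j},\quad c_j=y_{2j}^\top y_{2j},\quad a_*=y_{1*}^\top y_{1*},\quad c_*=y_{2*}^\top y_{2*},
\]
\begin{equation}\label{eq:ABC}
A=a_*+\sum_{j=0}^J\frac{a_j}{1-\lambda_jt},\quad
B=\sum_{j=0}^J\frac{b_j}{1-\lambda_jt},\quad
C=c_*+\sum_{j=0}^J\frac{c_j}{1-\lambda_jt}.
\end{equation}
Let $S$ have entries $s_{11}=a_0$, $s_{12}=b_0$, $s_{22}=c_0$. It is the residual scatter matrix of the complete pairs after regression on the covariates of both features.

Define $\Phi,\Sigma(\rho),f,P,\mathcal R$ by the same formulas as before. With $Q=\operatorname{diag}(Q_1,Q_2)$ and $y=Q^\top x$, let
\begin{equation}\label{eq:theta}
\theta(\rho)=x-\Omega Q(Q^\top\Omega Q)^{-1}y,\qquad\text{evaluated at }\Sigma(\rho).
\end{equation}
Let $\zeta$ list all orthonormal coordinates of $x$ other than $y_{10},y_{20}$, and let $\mathbb F=\mathbb C(\zeta,s_{11},s_{12},s_{22})$. Finally, put
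\begin{equation}\label{eq:d}
d=d_0+\sum_{j=1}^Je_j,\qquad
d_0=\begin{cases}
5&\text{if }\nu_1\nu_2>0,\\
1&\text{if }\nu_i=r_i=0\text{ for some }i,\\
2&\text{if }\nu_1=\nu_2=0\text{ and }r_1r_2>0,\\
3&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:general}
If $k_0\le1$, then $L$ is almost surely unbounded. If $k_0\ge2$, then $S\succ0$ almost surely, and the following hold.
\begin{enumerate}[(a)]
\item Whenever $S\succ0$, $P$ is a nonzero polynomial of degree at most $d$, and every stationary point of $L$ is $(\theta(\rho),\Sigma(\rho))$ for some $\rho\in\mathcal R$. The maximum of $L$ is attained, exactly at the points for which $\rho$ minimizes $f$ over $\mathcal R$.
\item The MLE is almost surely unique.
\item $P$ is irreducible of degree $d$ over $\mathbb F$, and the ML degree is $d$.
\item Whenever $S\succ0$, $L$ has at most $(d+1)/2$ local maxima.
\end{enumerate}
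\end{theorem}

The proof is in \ref{app:general}. It uses two lemmas, which are proved in \ref{app:profile} and \ref{app:poly}.

\begin{lemma}\label{lem:profile}
Assume that $y_1\ne0$ and $y_2\ne0$. Then $f$ is well defined and smooth. Among the parameters with correlation $\rho$, the unique maximizer of $L$ is $(\theta(\rho),\Sigma(\rho))$, where $-2\log L$ equals $f(\rho)$ plus a constant. The stationary points and local maxima of $L$ correspond bijectively to the stationary points and local minima of $f$. Moreover:
\begin{enumerate}[(a)]
\item if $S\succ0$, then $f(\rho)\to+\infty$ as $|\rho|\to1$, locally uniformly in the data;
\item if $y_{10}=\varepsilon y_{20}\ne0$ with $\varepsilon>0$, then $f(\rho)\to-\infty$ as $\rho\to1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:poly}
Assume that $k_0\ge2$. Then $P$ is a polynomial in $t,\zeta,s_{11},s_{12},s_{22}$, and $P(1)\ne0$ whenever $S\succ0$. In $\mathbb F[t]$, it is irreducible of degree $d$. It is coprime there to $t$, to every $1-\lambda_jt$, and to the numerators of $W$ and of
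\[
D=AC(B+2tB')-tB(AC)' .
\]
\end{lemma}

We give two further applications, proved in \ref{app:cor}. The first concerns seemingly unrelated regressions.

\begin{corollary}\label{cor:sur}
Suppose that no entry is missing. Let $q_i=\dim M_i$, $q=\min(q_1,q_2)$ and $N\ge q_1+q_2+2$. The ML degree is at most $4q+1$, with equality if $M_1$ and $M_2$ have $q$ distinct principal angles in $(0,\pi/2)$. Whenever $S\succ0$, there are finitely many stationary points and at most $2q+1$ local maxima. For all such $q_1,q_2,N$, there are covariates and a nonempty open set of data with exactly $4q+1$ stationary points and $2q+1$ local maxima.
\end{corollary}

The second extends the exact methods of \cite{anderson,epem} beyond monotone patterns.

\begin{corollary}\label{cor:blocks}
Consider $G$ classes of $p$-variate normal data with a common covariance matrix. Suppose that the features are ordered in blocks of size one or two, and that an observation with an available entry in some block is complete in all earlier blocks. Suppose also that, on the observations complete in any given block, the class indicators and the features up to and including that block are linearly independent. Then the joint MLE exists. It is obtained by least squares for each block of size one and by Theorem \ref{thm:general}(a) for each block of size two.
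\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{A monotone sample}

Take the complete pairs $(-1,-1)$, $(0,1)$, $(1,0)$ and the incomplete pair $(4,*)$. Then $A=12+2/(1-t)$, $B=1/(1-t)$, $C=2/(1-t)$ and $P(t)=528t-336$. Hence $\hat\rho^2=7/11$, and the algorithm returns
\[
\hat\mu=\begin{pmatrix}1\\1/2\end{pmatrix},\qquad
\hat\Sigma=\begin{pmatrix}7/2&7/4\\7/4&11/8\end{pmatrix},
\]
in agreement with Anderson's formulas. DPER returns $0$ for $\mu_2$ and $2/3$ for $\sigma_{22}$.

\subsection{A non-monotone sample}

Murray's data \cite{murray} consist of the four pairs $(\pm1,\pm1)$ and the unpaired values $2,2,-2,-2$ of each feature. Here $A=C=16+4/(1-t)$ and $B=0$, so
\[
\Phi=\frac{256\,t\,(4t-1)^2A^2}{(1-t)^4},\qquad \mathcal R=\{0,\pm\tfrac12\}.
\]
The maximum is attained at $\rho=\pm1/2$, with both variances equal to $8/3$. DPER returns $5/2$ for both variances.

\subsection{Discussion}

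Table \ref{tab} collects the main cases of (\ref{eq:d}). The ideals computed in \cite{drton} do not exclude singular covariance matrices, so their degrees need not equal the ML degrees in its last row.

\begin{table}[ht]
\centering
\caption{ML degrees and bounds on the number of local maxima. The first three rows assume that all $r_i^{(g)}\ge2$. A star marks a bound that we show to be attained.}\label{tab}
\small
\begin{tabular}{|l|c|c|l|}
\hline
Model & ML degree & Local maxima & Earlier results\\ \hline
One class & $9$ & $5^*$ & degree $9$ \cite{hs}\\
$G\ge2$ balanced classes & $11$ & $6$ & \\
$G$ classes, distinct $\lambda^{(g)}$ & $4G+5$ & $(2G+3)^*$ & \\
Two regressions (Corollary \ref{cor:sur}) & $4q+1$ & $(2q+1)^*$ & $q_1=q_2=1$ \cite{dr,drton}\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For two features with missing entries, the exact MLE can be computed from one pass through the data and the roots of one polynomial, with any classes or covariates. That polynomial has the least possible degree, and the largest number of local maxima for $G$ classes is $2G+3$.

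Some limitations remain. For more than two features, we obtain the joint MLE only for the patterns of Corollary \ref{cor:blocks}. The data that attain $2G+3$ local maxima have very high missing rates, and we have not estimated how likely multiple maxima are under the model. We have also not studied the floating-point behavior of the algorithm.

\appendix

\section{Proof of Lemma \ref{lem:profile}}\label{app:profile}

\textbf{\textit{Eliminating the means.}}
Up to a constant, $-2\log L$ equals
\[
\ell=\log\det\Omega+(x-\theta)^\top\Omega^{-1}(x-\theta),\qquad
\det\Omega=\sigma_{11}^{n_1}\sigma_{22}^{n_2}(1-t)^m .
\]
The derivative in $\theta$ vanishes if and only if $\Omega^{-1}(x-\theta)=Q\gamma$ for some $\gamma=(\gamma_1,\gamma_2)$. Thus, over $\mathbb R$ or $\mathbb C$, the likelihood equations are
\begin{equation}\label{eq:score}
x=\theta+\Omega Q\gamma,\qquad
\nabla\log\det\Omega=\varphi(\gamma):=(\gamma_1^\top\gamma_1,\ \gamma_2^\top\gamma_2,\ 2\gamma_1^\top K\gamma_2),
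\end{equation}
where the gradient is taken in $(\sigma_{11},\sigma_{22},\sigma_{12})$.

Suppose that $\Gamma=Q^\top\Omega Q$ is invertible. Since $M=\ker Q^\top$, the first equation has exactly one solution: $\gamma=\Gamma^{-1}y$, with $\theta$ as in (\ref{eq:theta}). For $\Sigma\succ0$, this $\theta$ minimizes $\ell$. The value of $\ell$ there is $F=\log\det\Omega+y^\top\Gamma^{-1}y$, and the second equation of (\ref{eq:score}) says that $\nabla F=0$.

After a permutation, $\Gamma$ is block diagonal. Its blocks are the scalars $\sigma_{11}$ and $\sigma_{22}$, and $k_j$ copies of the matrix $\Sigma$ with $\sigma_{12}$ replaced by $\sqrt{\lambda_j}\sigma_{12}$, for $0\le j\le J$. Use the coordinates
\[
u=1/\sigma_{11},\qquad v=1/\sigma_{22},\qquad w=\sigma_{12}/(\sigma_{11}\sigma_{22}),
\]
so that $t=w^2/(uv)$. Inverting the blocks gives
\begin{equation}\label{eq:F}
F=m\log(1-t)-n_1\log u-n_2\log v+A(t)u+C(t)v-2B(t)w .
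\end{equation}
So far we have not used the assumption $y_1,y_2\ne0$.

\textbf{\textit{Eliminating the variances.}}
Fix $\rho\in(-1,1)$ and put $\xi=\sqrt u$, $\eta=\sqrt v$. The last three terms of (\ref{eq:F}) equal
\[
A\xi^2+C\eta^2-2\rho B\xi\eta=
\begin{pmatrix}\xi y_1\\ \eta y_2\end{pmatrix}^{\!\top}
\begin{pmatrix}I&\rho K\\ \rho K^\top&I\end{pmatrix}^{-1}
\begin{pmatrix}\xi y_1\\ \eta y_2\end{pmatrix}.
\]
This form in $(\xi,\eta)$ is positive definite, so $AC-tB^2>0$. Hence $F$ is strictly convex on $\{\xi,\eta>0\}$ and tends to $+\infty$ at the boundary and at infinity. Its unique stationary point satisfies
\[
Au=n_1+\rho Bz,\qquad Cv=n_2+\rho Bz,\qquad z=\xi\eta .
\]
Multiplying the first two equations gives (\ref{eq:z}), which has exactly one positive root. This proves (\ref{eq:Sigma}). Adding them gives $Au+Cv-2Bw=n_1+n_2$, so the minimum of $F$ is $f(\rho)+n_1+n_2$.

The curve $(\theta(\rho),\Sigma(\rho))$ is smooth in $\rho$ and in the data. It contains every stationary point of $L$, and along it the derivatives in $\theta,\xi,\eta$ vanish. Also $\ell\ge f(\rho)+n_1+n_2$, with equality exactly on the curve. The two correspondences follow.

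\textbf{\textit{The limits.}}
The blocks with $j=0$ contribute $\operatorname{tr}(\Sigma^{-1}S)$ to $y^\top\Gamma^{-1}y$, and the other blocks contribute nonnegative terms. If $S$ has least eigenvalue $\kappa>0$, then $\operatorname{tr}(\Sigma^{-1}S)\ge\kappa(u+v)/(1-t)$. Minimizing the resulting lower bound over $u,v$ gives
\[
f(\rho)\ge-N\log(1-t)+n_1\log(\kappa/n_1)+n_2\log(\kappa/n_2),
\]
which proves (a). For (b), fix $\xi=1$ and $\eta=\varepsilon$. The blocks with $j=0$ contribute $2s_{11}/(1+\rho)$. Thus, as $\rho\to1$, the function $F-m\log(1-t)$ stays bounded, and $F\to-\infty$. \hfill$\square$

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Since $k_0\ge2$, the quantities $s_{11},s_{12},s_{22}$ and the entries of $\zeta$ are algebraically independent. Write
\[
U=U_0+s_{12}U_1,\qquad V=V_0+s_{12}V_1,\qquad W=W_0+s_{11}W_1,
\]
where in each expression the coefficients are free of the displayed entry of $S$. From (\ref{eq:Phi}),
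\begin{equation}\label{eq:UW}
\begin{aligned}
(1-t)^2U_1&=(n_1+r_1t)\,C+(n_2-n_1)t\,(1-t)C',\\
(1-t)^2W_1&=r_1\,C+n_2\,(1-t)C'.
\end{aligned}
\end{equation}
The function $U$ is free of $s_{11}$ and affine in $s_{22}$, the function $V$ is free of $s_{22}$ and affine in $s_{11}$, and $W$ is free of $s_{12}$. Using square brackets for coefficients, we obtain
\begin{equation}\label{eq:coef}
[s_{11}^2]\,\Phi=tW_1^2,\qquad [s_{11}^2s_{22}^2]\,\Phi=\frac{N^2t}{(1-t)^6}.
\end{equation}

\textbf{\textit{Finite poles.}}
The poles of $U,V,W$ lie at the points $t_j=1/\lambda_j$ and have order at most three. Their leading terms give
\begin{align*}
\lim_{t\to1}(1-t)^6\Phi&=N^2s_{11}s_{22}\det S,\\
\lim_{t\to t_j}(1-\lambda_jt)^6\Phi&=(n_1+n_2)^2a_jc_j(\lambda_ja_jc_j-b_j^2)\qquad(j\ge1).
\end{align*}
So the pole at $1$ has order six whenever $S\succ0$. If $k_j\ge2$, the pole at $t_j$ has order six for generic data.

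Now let $j\ge1$, $k_j=1$ and $a_jc_j\ne0$. Put
\[
R=\frac{tB^2}{AC},\qquad \omega=n_1\frac{A'}A+n_2\frac{C'}C-\frac m{1-t}.
\]
Then $W=AC\omega$, $U=tBC(\omega+n_1R'/R)$ and $V=tAB(\omega+n_2R'/R)$. Therefore
\begin{equation}\label{eq:cancel}
\Phi=tA^2C^2\Big[\omega\big\{(1-R)\omega-(n_1+n_2)R'\big\}-n_1n_2\frac{(R')^2}{R}\Big].
\end{equation}
Because $b_j^2=\lambda_ja_jc_j$, the function $R$ is regular at $t_j$ and $R(t_j)=1$. Also $\omega=-(n_1+n_2)/(t-t_j)+O(1)$. Hence the expression in braces vanishes at $t_j$, and the square bracket in (\ref{eq:cancel}) is regular there. So $\Phi$ has a pole of order at most four. Its Laurent coefficients are polynomial in the data, so this bound holds for all data. By (\ref{eq:UW}), $W_1$ has a double pole at $t_j$ when $c_j\neq0$. By (\ref{eq:coef}), the generic order is therefore exactly four.

Thus $P$ is a polynomial, $P(1)\ne0$ when $S\succ0$, and no $P(t_j)$ is zero in $\mathbb F$. Also $P(0)=-n_1n_2A(0)B(0)^2C(0)$ is not zero in $\mathbb F$.

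\textbf{\textit{The degree.}}
We must show that, for generic data, $\Phi$ has exact order $t^{d_0-6}$ as $t\to\infty$. If $\nu_1\nu_2>0$, then $W=ma_*c_*/t+O(t^{-2})$ and $U,V=O(t^{-1})$. So $\Phi\sim m^2a_*^2c_*^2/t$, as required.

Otherwise, by symmetry, assume that $\nu_1=0$, and also that $r_1=0$ if $d_0=1$. Expand
\[
A=\tilde a/t+O(t^{-2}),\quad B=\tilde b/t+O(t^{-2}),\quad C=c_*+\tilde c/t+O(t^{-2}).
\]
For fixed $\zeta$, the numbers $\tilde a,\tilde b,\tilde c$ vary freely with $S$. Substitution in (\ref{eq:Phi}) gives
\[
W=-\frac{r_1\tilde ac_*}{t^2}+O(t^{-3}),\quad
U=-\frac{r_1\tilde bc_*}{t}+O(t^{-2}),\quad
V=-\frac{r_1\tilde a\tilde b}{t^2}+O(t^{-3}).
\]
There are three cases.
\begin{itemize}
\item If $r_1=0$, then $\Phi=O(t^{-5})$. This order is exact by (\ref{eq:coef}).
\item If $r_1>0$ and $\nu_2>0$, then $\Phi\sim r_1^2\tilde ac_*(\tilde ac_*-\tilde b^2)/t^3$.
\item If $r_1r_2>0$ and $\nu_2=0$, then $c_*=0$ and $U=-r_2\tilde b\tilde c/t^2+O(t^{-3})$. Hence $\Phi\sim-r_1r_2\tilde a\tilde b^2\tilde c/t^4$.
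\end{itemize}
These agree with (\ref{eq:d}).

\textbf{\textit{Irreducibility.}}
We first factor $\Phi$ as a polynomial in $s_{11},s_{12},s_{22}$ over the field $\mathbb C(\zeta,t)$. Of these three variables, $U_1$ involves only $s_{22}$. It has degree one, with leading coefficient $(n_1+r_2t)/(1-t)^3$. Likewise, $V_1$ involves only $s_{11}$ and has degree one. So $\Phi$ is quadratic in $s_{12}$, with leading coefficient $-U_1V_1$ and discriminant
\[
(U_0V_1-U_1V_0)^2+4tU_1V_1W^2 .
\]
In $s_{11}$, the first term has degree at most two and the second has degree exactly three. The discriminant is therefore not a square. Hence exactly one irreducible factor of $\Phi$, counted with multiplicity, involves $s_{12}$.

Any other irreducible factor divides $U_1V_1$. By symmetry, suppose that it is $U_1$. By (\ref{eq:coef}), $U_1$ divides $W_1$. Regard (\ref{eq:UW}) as a linear system for $C$ and $(1-t)C'$. Its determinant $n_1(n_2+r_1t)$ is a unit, so $U_1$ divides both $C$ and $C'$. Thus it divides $((1-t)C)'$, which is free of $s_{22}$ and must therefore vanish. Then $(1-t)C$ equals its value $s_{22}$ at $t=1$, and $U_1$ is a unit times $s_{22}$. So the only possible further factors are $s_{11}$ and $s_{22}$.

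Next, $P$ has no nonconstant factor in $\mathbb C(\zeta)[t]$. By (\ref{eq:coef}), such a factor would divide $t\prod_{j\ge1}(1-\lambda_jt)^{e_j}$, whereas $P(0)$ and all $P(t_j)$ are nonzero. By Gauss's lemma, $P$ is a monomial in $s_{11},s_{22}$ times an irreducible element $P_*$ of $\mathbb C(\zeta)[t,s_{11},s_{12},s_{22}]$. As $\deg_tP_*=d\ge1$, Gauss's lemma shows that $P$ is irreducible in $\mathbb F[t]$.

Finally, $W\ne0$, and $D\ne0$ because $D(0)=A(0)B(0)C(0)$. Their numerators have degree at most one in $s_{12}$, while $P_*$ has degree two. So $P_*$ divides neither numerator in the polynomial ring, and hence neither in $\mathbb F[t]$. \hfill$\square$

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

If $k_0=0$, then (\ref{eq:F}) tends to $-\infty$ as $\rho\to1$ with $u,v$ fixed. If $k_0=1$, then $y_{10}$ and $y_{20}$ are almost surely nonzero scalars. After changing the sign of one feature if necessary, the proof of Lemma \ref{lem:profile}(b) shows that $F$ is unbounded below. From now on, $k_0\ge2$. Then $y_{10}$ and $y_{20}$ are almost surely linearly independent, which means that $S\succ0$.

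\textbf{\textit{Part (a).}}
Put $H=-m/(1-t)+A'u+C'v-2B'w$. Differentiating (\ref{eq:F}), with $t=w^2/(uv)$, gives
\[
uF_u=Au-n_1-tH,\qquad vF_v=Cv-n_2-tH,\qquad \tfrac12F_w=\frac{wH}{uv}-B .
\]
At a stationary point with $w=0$, we have $t=0$ and $B(0)=0$, so $P(0)=0$. If $w\ne0$, then $F_w=0$ means that $tH=Bw$. In this case, stationarity is equivalent to
\begin{equation}\label{eq:lin}
\begin{pmatrix}A&0&-B\\0&C&-B\\tA'&tC'&-(B+2tB')\end{pmatrix}
\begin{pmatrix}u\\v\\w\end{pmatrix}
=\begin{pmatrix}n_1\\n_2\\mt/(1-t)\end{pmatrix}.
\end{equation}
For fixed $t$, this system is \emph{linear}. Its determinant is $-D$, and multiplying by the adjugate gives
\begin{equation}\label{eq:cramer}
Du=U,\qquad Dv=V,\qquad Dw=tW,
\end{equation}
even when $D=0$. Therefore $t\Phi(t)=D^2(w^2-tuv)=0$, and $P(t)=0$. The rest of (a) follows from Lemmas \ref{lem:profile} and \ref{lem:poly}.

\textbf{\textit{Part (b).}}
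Let $\Lambda(x)$ be the minimum of $\ell$, on the open set where $S\succ0$. By Lemma \ref{lem:profile}(a), $\Lambda$ is locally the minimum of a smooth function of $(\rho,x)$ over a fixed compact interval of $\rho$. So it is locally Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere.

Let $x$ be a point of differentiability and let $(\theta,\Sigma)$ be any MLE there. As a function of the data, $\ell-\Lambda$ is nonnegative and vanishes at $x$. Hence
\[
\nabla\Lambda(x)=2\Omega^{-1}(x-\theta)=2Q\gamma .
\]
All MLEs therefore have the same $\gamma$. By (\ref{eq:score}), they have the same value of $\nabla\log\det\Omega$. The map $\Sigma\mapsto\Omega$ is linear and injective, so $\log\det\Omega$ is strictly concave in $\Sigma$ and has an injective gradient. Thus $\Sigma$ is unique, and so is $\theta=x-\Omega Q\gamma$.

\textbf{\textit{Part (c).}}
By Lemma \ref{lem:poly}, only the ML degree remains to be found. We first show that, for generic $x$, no complex solution of (\ref{eq:score}) lies on the surface
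\begin{equation}\label{eq:bad}
\sigma_{11}\sigma_{22}\prod_{j=1}^J(\sigma_{11}\sigma_{22}-\lambda_j\sigma_{12}^2)=0 .
\end{equation}
Fix $\Sigma$ with $\det\Omega\ne0$. The vector $\beta=\nabla\log\det\Omega$ is nonzero by Euler's identity. Let $h=n_1+n_2-\dim M$ be the length of $\gamma$. We claim that $\dim\varphi^{-1}(\beta)\le h-3$.

Write $\gamma=\gamma^\circ+\gamma^\dagger$, where $\gamma^\circ$ keeps the first two entries of block $0$ in each of $\gamma_1,\gamma_2$. Then $\varphi(\gamma)=\varphi(\gamma^\circ)+\varphi(\gamma^\dagger)$. Given $\gamma^\dagger$, the equation $\varphi(\gamma)=\beta$ prescribes the Gram matrix of two vectors in $\mathbb C^2$. Up to congruence, that matrix is $I$, $\operatorname{diag}(1,0)$ or $0$. The solutions are, respectively, the orthogonal group, a conic (with the second vector zero), and the pairs on a common isotropic line. Their dimensions are $1$, $1$ and $2$. The last case requires $\varphi(\gamma^\dagger)=\beta$. This fails at $\gamma^\dagger=0$, so it defines a proper algebraic subset of $\mathbb C^{h-4}$. The claim follows.

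Consequently, the triples $(\Sigma,\theta,\gamma)$ that satisfy (\ref{eq:bad}) and the second equation of (\ref{eq:score}) form a set of dimension at most
\[
2+\dim M+(h-3)=n_1+n_2-1 .
\]
The corresponding data $x=\theta+\Omega Q\gamma$ lie in a proper algebraic subset.

Off (\ref{eq:bad}), and with $\det\Omega\neq0$, the matrix $\Gamma$ is invertible and $(u,v,w)$ are valid coordinates. So, for generic data, the solutions correspond bijectively to the complex stationary points of (\ref{eq:F}). By Lemma \ref{lem:poly}, for generic data $P$ has $d$ distinct roots, and at each of them $t$, $D$, $W$ and all $1-\lambda_jt$ are nonzero. The calculation in part (a) is valid over $\mathbb C$. Thus each stationary point gives a root, and the root determines the point by (\ref{eq:cramer}).

Conversely, given a root $t$, put $(u,v,w)=(U,V,tW)/D$. Since $UV=tW^2\ne0$, we have $uvw\ne0$ and $w^2/(uv)=t$. Also (\ref{eq:lin}) holds. So this point is stationary, and the ML degree is $d$.

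\textbf{\textit{Part (d).}}
Say that $f$ \emph{has $l$ dips} if there are points $\rho_0<\dots<\rho_{2l}$ in $(-1,1)$ with
\[
f(\rho_{2i-1})<\min\{f(\rho_{2i-2}),f(\rho_{2i})\},\qquad 1\le i\le l .
\]
This property survives small changes of the data. It gives $l$ local minima, by minimizing over each $[\rho_{2i-2},\rho_{2i}]$. It gives $l-1$ further stationary points, by maximizing between consecutive minimizers.

Let $S\succ0$ and suppose that $f$ has $l$ local minima. They are strict, because $f$ has finitely many stationary points by (a). So $f$ has $l$ dips. Nearby generic data then have at least $2l-1$ stationary points, and (c) gives $2l-1\le d$. \hfill$\square$

\section{Proofs of Theorems \ref{thm:multi} and \ref{thm:sharp}}\label{app:classes}

\textbf{\textit{Reduction to Theorem \ref{thm:general}.}}
Here $M_i$ is spanned by the class indicators, so we can build $Q_i$ class by class. Within class $g$, dropping superscripts, take the following orthonormal vectors:
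\begin{itemize}
\item $m_g-1$ contrasts among the complete pairs, the same for both features;
\item if $r_i\ge1$, $r_i-1$ contrasts among the unpaired values of feature $i$;
\item if $r_i\ge1$, the vector $p_i$ with entries $\sqrt{\alpha_i/m_g}$ on the complete pairs and $-\sqrt{m_g\alpha_i}/r_i$ on the unpaired values.
\end{itemize}
The only nonzero entries of $K$ from this class are $m_g-1$ ones, from the first group, and $p_1^\top Ep_2=\sqrt{\lambda^{(g)}}$ when both vectors exist. Moreover, $p_i^\top x_i=\sqrt{m_g\alpha_i}\,\delta_i$. Hence $k_0=m-G$, the two definitions of $\lambda_j$, $k_j$, $S$ and $\mathbb F$ agree, and (\ref{eq:ABC}) is the sum of (\ref{eq:ABC1}) over the classes. Averaging (\ref{eq:theta}) over the complete pairs of the class gives
\[
\mu=\bar x-\frac{1}{1-\lambda t}\,\Sigma
\begin{pmatrix}\alpha_1u&-\lambda w\\-\lambda w&\alpha_2v\end{pmatrix}
\begin{pmatrix}\delta_1\\ \delta_2\end{pmatrix},
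\]
which is (\ref{eq:mu}).

If some $r_i^{(g)}\ge2$, then the second group of vectors is nonempty and $\nu_i>0$. Finally, $e_j\le4k_j$ and $\sum_{j\ge1}k_j\le G$, so $d\le4G+5$. Theorem \ref{thm:general} now gives Theorem \ref{thm:multi} and parts (a) and (b) of Theorem \ref{thm:sharp}.

\textbf{\textit{Creating additional dips.}}
For part (c), we use the fact that nearly collinear complete pairs produce an extra local maximum.

\begin{lemma}\label{lem:dip}
In the model of Section \ref{sec:cov}, suppose that $k_0\ge2$, $y_1\ne0$, $y_{10}=0$, $y_{20}\ne0$, and that $f$ has $l\ge1$ dips. Then there are data with $S\succ0$ and $l+1$ dips. If, in addition, $f$ tends to a finite limit strictly from above at one endpoint of $(-1,1)$, then there are such data with $l+2$ dips.
\end{lemma}

\textit{Proof.} Let $\rho_0,\dots,\rho_{2l}$ exhibit the dips. Under the additional assumption, we may take the endpoint to be $-1$, since changing the sign of $y_2$ reflects $f$. In that case, choose $\rho_{-1}<\tilde\rho<\rho_0$ with $f(\rho_{-1})<f(\tilde\rho)$, and replace $\rho_0$ by $\tilde\rho$ if $f(\tilde\rho)>f(\rho_0)$. Then $f(\rho_{-1})<f(\rho_0)$.

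In either case, replace $y_{10}$ by $\varepsilon y_{20}$, with $\varepsilon>0$ small enough to preserve these finitely many strict inequalities. By Lemma \ref{lem:profile}(b), there is $\rho_{2l+1}>\rho_{2l}$ with $f(\rho_{2l+1})<f(\rho_{2l})$. Perturb $y_{10}$ once more, so that $S\succ0$ and all the inequalities still hold. Now $f\to+\infty$ at both endpoints. This supplies $\rho_{2l+2}$ and, in the second case, $\rho_{-2}$. \hfill$\square$

\textbf{\textit{Proof of Theorem \ref{thm:sharp}(c).}}
Let $T$ be a large integer, and take $r_1^{(g)}=r_2^{(g)}=2m_gT^{3g-1}$. Then $n:=n_1=n_2\ge T^2$, and
\[
Y_g:=\frac{\lambda^{(g)}}{1-\lambda^{(g)}}=\frac{4T^{6g-2}}{1+4T^{3g-1}}\sim T^{3g-1}\qquad(T\to\infty).
\]
The $\lambda^{(g)}$ are distinct, so we may index the blocks by $g$. The coordinates $y_1,y_2$ can be chosen freely. Let $y_1$ be a unit vector in the block $y_{1*}$, so that $A=1$ and $B=0$. With $\epsilon=3m(\log T)/n$, choose $y_2$ so that
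\[
c_*=1,\qquad c_0=\epsilon T^{-3G-3},\qquad c_g=\epsilon(1-\lambda^{(g)})\quad(1\le g\le G).
\]
In terms of $\tau=1/(1-t)$, we then have $C=1+\epsilon\psi(\tau)$, where
\[
\psi(\tau)=\sum_{g=1}^G\frac{\tau}{\tau+Y_g}+\frac{\tau}{T^{3G+3}} .
\]
By (\ref{eq:Sigma}) and (\ref{eq:f}), $f$ differs by a constant from
\[
f_0=-m\log\tau+n\log(1+\epsilon\psi(\tau)).
\]

As $T\to\infty$, we have $\psi(T^{3g})\to g$ for $0\le g\le G+1$, and $\psi(T^{3g+1})\to g$ for $0\le g\le G$. Since $\epsilon\to0$,
\[
\frac{f_0}{\log T}\longrightarrow
\begin{cases}
0&\text{at }\tau=T^{3g},\quad 0\le g\le G+1,\\
-m&\text{at }\tau=T^{3g+1},\quad 0\le g\le G.
\end{cases}
\]
For large $T$, the corresponding points $\rho=\pm\sqrt{1-1/\tau}$ exhibit $2G+2$ dips. Lemma \ref{lem:dip} gives data with $S\succ0$ and $2G+3$ dips. All generic data in a neighborhood have at least $2G+3$ local maxima and at least $4G+5$ real stationary points with $\Sigma\succ0$. By parts (a) and (b), both counts are exact and there are no other complex solutions. \hfill$\square$

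\section{Proofs of Corollaries \ref{cor:sur} and \ref{cor:blocks}}\label{app:cor}

\textbf{\textit{Upper bounds in Corollary \ref{cor:sur}.}}
Here $E=I$, $r_1=r_2=0$ and $k_0=N-\dim(M_1+M_2)\ge2$. Let $\Pi_2$ be the orthogonal projection onto $M_2$. The matrix $I-KK^\top=Q_1^\top\Pi_2Q_1$ has rank $\nu_1+\sum_{j\ge1}k_j$, which is therefore at most $q_2$. Likewise, $\nu_2+\sum_{j\ge1}k_j\le q_1$. If $\nu_1\nu_2>0$, then $d\le5+4(q-1)$. Otherwise $d_0=1$ and $d\le1+4q$. The upper bounds and the finiteness now follow from Theorem \ref{thm:general}.

Suppose that $q=q_2\le q_1$ and that the principal angles have distinct cosines $\sqrt{\lambda_j}\in(0,1)$, $1\le j\le q$. In a suitable orthonormal basis $(o_i)$,
\begin{align*}
M_1&=\operatorname{span}\{o_1,o_3,\dots,o_{2q-1}\}+\operatorname{span}\{o_i:2q<i\le q_1+q\},\\
M_2&=\operatorname{span}\{\sqrt{\lambda_j}\,o_{2j-1}+\sqrt{1-\lambda_j}\,o_{2j}:1\le j\le q\}.
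\end{align*}
Taking complements in each plane gives $J=q$, $k_j=1$ for $j\ge1$, and $\nu_1=0$. So $d=4q+1$. These formulas also show that any distinct $\lambda_j\in(0,1)$ can occur.

\textbf{\textit{Attainment in Corollary \ref{cor:sur}.}}
Take $a_*=c_*=0$. Since $n_1=n_2=m=N$, equation (\ref{eq:z}) gives $z=N/(\sqrt{AC}-\rho B)$. Hence $f=2N\log(\chi/N)$, where
\[
\chi(\rho)=\sqrt{1-t}\,\big(\sqrt{AC}-\rho B\big).
\]
So the dips depend only on $A,B,C$ and not on $N$. We show by induction on $J$ that there are distinct $\lambda_1,\dots,\lambda_J$, each of multiplicity one, and data with $S\succ0$ and $2J+1$ dips. For $J=0$, this follows from Lemma \ref{lem:profile}(a).

Given such data, perturb them so that $s_{12}\ne0$, and put $\kappa=s_{22}-s_{12}^2/s_{11}>0$. Add a block with
\[
y_{1,J+1}=\sqrt{s_{11}},\qquad y_{2,J+1}=s_{12}/\sqrt{s_{11}},
\]
and replace block $0$ by one with $y_{10}=0$ and $y_{20}^\top y_{20}=\kappa$. As $\lambda_{J+1}\to1$, the new $A,B,C$ converge pointwise on $[0,1)$ to the old ones. Fix $\lambda_{J+1}<1$ so close to $1$ that it exceeds the other $\lambda_j$, $j\ge1$, the $2J+1$ dips persist, and the new function $B$ has
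\[
B(1)=\sum_{j=1}^{J+1}\frac{b_j}{1-\lambda_j}\ne0 .
\]
The new $A$ and $B$ are regular at $t=1$, with $A(1)>0$, and $(1-t)C=\kappa+O(1-t)$. Thus, as $t\to1$,
\[
\chi(\rho)=\sqrt{\kappa A(1)}-\rho B(1)\sqrt{1-t}+O(1-t).
\]
At one endpoint, $f$ therefore tends to a finite limit strictly from above. Lemma \ref{lem:dip} gives $2J+3$ dips with $S\succ0$, and its proof keeps $a_*=c_*=0$. This completes the induction.

For $J=q$, use the subspaces displayed above. All nearby generic data have at least $2q+1$ local maxima and $4q+1$ stationary points, and the upper bounds make both counts exact. \hfill$\square$

\textbf{\textit{Proof of Corollary \ref{cor:blocks}.}}
Following Anderson \cite{anderson}, parametrize the model by the conditional law of each block given the earlier blocks. The class intercepts, slopes and conditional covariance matrices vary freely, and they correspond bijectively to the class means and $\Sigma$. By the assumption on the pattern, $L$ is the product of the conditional likelihoods of the available entries of the blocks. So the factors can be maximized separately.

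A block of size one is an ordinary regression with a positive residual sum of squares. A block of size two is the model of Section \ref{sec:cov}, with $M_i$ spanned by the class indicators and the earlier features. The linear independence assumption gives $S\succ0$, and it ensures that $\theta_i$ determines the regression coefficients. Theorem \ref{thm:general}(a) therefore applies. \hfill$\square$

\end{document}
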